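\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ub}{\overline{u}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Vhi}{\overline{V}}

\title{Competing for a Q-learner:\\ An Index Solution to the Stochastic Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two strategic agents with opposite interests who repeatedly play a normal-form game with a Q-learner face a zero-sum stochastic game whose state is the vector of the learner's estimates. Existing work approximates this game on a grid. We solve it explicitly, for almost all payoffs and states and any numbers of actions, in the limit of a small step size, a still smaller temperature, and a long but subexponential horizon. Each agent has an index for each action of the learner: the most it can pay the learner at that action while securing a target payoff for itself. The limit value is the target at which the two agents' highest indices cross. We construct asymptotically optimal stationary strategies and show that, when the agents contest the learner, these strategies pay it exactly the common index. For greedy learners, we also solve the game at all longer horizons, including the limit of infinite patience. The same rule holds there after an explicit correction of the indices.
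\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{A}{ learning} algorithm deployed in a market or a network may face several agents that understand it and want to lead it in different directions. Each of them must shape what the algorithm learns while a rival tries to undo that work. Two questions follow: \textit{how much} can each rival secure, and \textit{what is left} for the learner?

Arslantas, Yuceel, and Sayin \cite{AYS} gave these questions a precise form. In their model, naive (N-type) agents run independent Q-learning (IQL) with step size $\alpha$ and softmax temperature $\tau$. Advanced (A-type) agents know this and maximize their $\gamma$-discounted payoffs. Two competing A-types then play a zero-sum stochastic game (SG) \cite{Shapley} on the continuum of q-function estimates. The main result of \cite{AYS} bounds the error of solving this SG on a grid. For the normalized value, the bound calls for a mesh of order $\tau(1-\gamma)^2$ in a space with one dimension per action of the learner. It does not identify the value or the optimal strategies, and it deteriorates as the learner becomes greedy and the A-types become patient.

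We show that in this regime the SG with one N-type has an explicit solution, which resembles a descending auction. The clock is the learner's highest estimate. An A-type stops the clock by paying the learner enough, at an action that suits that A-type, to keep the estimate of the action from falling. Stopping early is expensive, and stopping late lets the rival stop first. The value is the payoff at which both are willing to stop at the same level.

\textbf{Related Works.} Most work on strategizing against learners has a single strategic agent. Deng, Schneider, and Sivan \cite{DSS} compare its payoff against no-regret learners with the Stackelberg value. Optimal planning is computationally hard against multiplicative weights \cite{ADR}, against broader classes of mean-based learners \cite{SV}, and against empirical risk minimization \cite{ABCD}. Controllability of regularized learners is studied in \cite{ZDD}. For Q-learners, the persistence of the estimates of unplayed actions is a known source of collusion in self-play \cite{BM}. Sarin and Vahid \cite{SaV} show that it leads a greedy learner with random payoffs to its maxmin action. Competition for a learner appears in \cite{BV}, with a Bayesian buyer, and in \cite{BMSW}, with a no-regret principal. In those models each competitor owns one arm. Here both competitors affect the payoffs of every action, through an arbitrary game. We know of no earlier characterization of the value of the SG in \cite{AYS}.

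Several of our tools are classical. The constrained minmax quantity behind our indices comes from approachability \cite{Blackwell} and constrained games \cite{Shimkin}. Treating the actions separately along a falling level is inspired by Weber's proof of the Gittins index theorem \cite{Weber}. Our verification uses drift-plus-penalty inequalities \cite{Neely}. The correction for long horizons is a game version of the local adjustment coefficient of ruin theory \cite{AN}.

\textbf{Motivating Example.} A buyer uses IQL to choose between two sellers, and each seller wants to out-earn the other. The buyer sees only the offer of the seller it visits, so it never compares current offers. One might expect it to be exploited. Yet the strategies constructed below give it the surplus of Bertrand competition; see Section \ref{sec:ex}.

\textbf{Contributions.} Our results are the following.
\begin{itemize}
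\item We determine the limit value of the SG at almost every state, for almost every game (Theorem \ref{thm:main}). The formula involves only one-parameter families of matrix games, two for each action of the learner.
\item We give explicit Markov stationary strategies that attain this value (Proposition \ref{pro:guarantee}) and compute the learner's payoff under them (Proposition \ref{pro:learner}).
\item For greedy learners, we solve the SG for every horizon much longer than $1/\alpha$ (Theorem \ref{thm:patient}). The value can keep changing on horizons $e^{h/\alpha}$, and we give it for each $h\in[0,\infty]$.
\end{itemize}

\textbf{Organization.} Section \ref{sec:model} describes the game. Section \ref{sec:solve} solves it for softmax learners, and Section \ref{sec:patient} treats longer horizons. Sections \ref{sec:ex} and \ref{sec:end} contain examples and conclusions. The lemmas are proved in three appendices.

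\section{COMPETING ACTORS AND A Q-LEARNER}\label{sec:model}

A-types $1$ and $2$ have finite action sets $A^1$ and $A^2$. The N-type has a finite action set $B$ with $n=|B|\geq2$. At the profile $(a,b)$, where $a=(a^1,a^2)$, A-type $2$ pays $u(a,b)$ to A-type $1$, and the N-type receives $\ub(a,b)$. After affine changes of units, $u$, $\ub$, and the initial estimates take values in $[0,1]$. We write $u_b$ and $\ub_b$ for the matrices $u(\cdot,b)$ and $\ub(\cdot,b)$, extended bilinearly to $x\in\Delta(A^1)$ and $y\in\Delta(A^2)$. For such a matrix, $\val[f]=\max_x\min_y f(x,y)$.

At each stage $k=0,1,\ldots$, the agents act simultaneously and independently given the history $\mathcal F_k$. Let $u_k=u(a_k,b_k)$ and $\ub_k=\ub(a_k,b_k)$.

\textbf{N-type:} Given its estimates $q_k\in[0,1]^B$, it draws $b_k$ from
\begin{equation}\label{eq:softmax}
\sigma(q_k)(b)=\frac{e^{q_k(b)/\tau}}{\sum_{b'\in B}e^{q_k(b')/\tau}}.
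\end{equation}
It then updates only the estimate of the action played:
\begin{equation}\label{eq:update}
q_{k+1}(b)=q_k(b)+\alpha\,\ind{b=b_k}\,\big(\ub_k-q_k(b)\big).
\end{equation}
We denote by $g_k$ the \emph{greedy action}, which maximizes $q_k$, with ties broken in a fixed order.

\textbf{A-types:} They know the model and $q_0$ and observe all past actions, so they know $q_k$. They may use any history-dependent strategies.

Let $T=1/(1-\gamma)$ be the effective horizon, and write $\avg{f_k}=(1-\gamma)\sum_{k\geq0}\gamma^k\,\E f_k$ for a bounded process $(f_k)$. Summation by parts gives
\begin{equation}\label{eq:abel}
\avg{f_{k+1}-f_k}=\frac{\avg{f_{k+1}}-\E f_0}{T},\qquad
\avg{f_k}=(1-\gamma)^2\sum_{K\geq1}\gamma^{K-1}\sum_{k<K}\E f_k .
\end{equation}

\begin{problem}[Value of the Stochastic Game]
A-type $1$ maximizes $\avg{u_k}$ and A-type $2$ minimizes it. This zero-sum SG has a value $v(q_0)$ \cite[Proposition 1]{AYS}. Find $v(q_0)$ and strategies that attain it.
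\end{problem}

We fix the game and $q_0$ and take limits along a sequence of parameters $(\alpha,\tau,\gamma)$.

\begin{assumption}\label{as:regime}
We have $\alpha\to0$, $\tau/\alpha\to0$, $\alpha T\to\infty$, and $\alpha\log T\to0$.
\end{assumption}

Thus one update is large compared with the temperature, and the horizon is long compared with the learning time $1/\alpha$. All scalings $\tau=\alpha^c$ and $T=\alpha^{-c'}$ with $c,c'>1$ are included.

Let $\mathcal R_b^N$ be the finite set of averages of at most $N$ entries of $\ub_b$, repetitions allowed, and let $\mathcal R_b=\bigcup_N\mathcal R_b^N$.

\begin{assumption}\label{as:generic}
The countable sets $\mathcal R_b$, $b\in B$, are pairwise disjoint.
\end{assumption}

This fails only when $\ub$ lies in a countable union of hyperplanes. The sets $\mathcal R_b^N$ enter through the following observation. Suppose that $b$ is played at stages $s,\ldots,t-1$, where $1\leq t-s\leq N$, and let $\mu\in\mathcal R_b^N$ be the average of $\ub_k$ over these stages. An estimate moves by at most $\alpha$ per stage, so summing \eqref{eq:update} gives
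\begin{equation}\label{eq:stretch}
|\mu-q_k(b)|\leq\frac{|q_t(b)-q_s(b)|}{\alpha}+N\alpha\qquad\text{for } s\leq k\leq t .
\end{equation}

\section{SOLVING THE GAME BY BIDS}\label{sec:solve}

The indices are defined from the stage game, one action of the learner at a time. We call them bids.

\begin{definition}[Bids]
For a target $V\in\mathbb R$ and an action $b\in B$, let
\begin{align*}
\beta_b^1(V)&=\inf_{y}\;\max_x\{\ub_b(x,y):u_b(x,y)\geq V\},\\
\beta_b^2(V)&=\inf_{x}\;\max_y\{\ub_b(x,y):u_b(x,y)\leq V\},
\end{align*}
where $\max\varnothing=-\infty$. The highest bid of A-type $j$ at the state $q_0$ is
\begin{equation}\label{eq:highest}
\beta^j(V)=\max_{b\in B}\,\min\{q_0(b),\beta_b^j(V)\}.
\end{equation}
\end{definition}

Let $w_b^1=\max_x\min_y\ub_b(x,y)$ and $w_b^2=\max_y\min_x\ub_b(x,y)$. These are the largest expected payoffs that each A-type can deliver to the learner at $b$. The next lemma turns bids into mixed actions.

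\begin{lemma}\label{lem:dual}
For each $b\in B$, the following hold.
\begin{enumerate}
\item[(i)] $\beta_b^1(V)=\inf_{t>0}\val[\ub_b+t(u_b-V)]$. This function is concave and nonincreasing, has supremum $w_b^1$, and is finite exactly when $V\leq\val[u_b]$. Likewise, $\beta_b^2$ is concave and nondecreasing, has supremum $w_b^2$, and is finite exactly when $V\geq\val[u_b]$.
\item[(ii)] If $\beta_b^1(V)\geq\ell$, $\lambda\geq0$, and $x$ is optimal for A-type $1$ in the matrix game $u_b+\lambda\ub_b$, then
\[
u_b(x,y)-V+\lambda\big(\ub_b(x,y)-\ell\big)\geq0\quad\forall y.
\]
\item[(iii)] If $\beta_b^2(V)<\ell$, then there are $\lambda>0$ and $x$ such that
\[
u_b(x,y)-V-\lambda\big(\ub_b(x,y)-\ell\big)\geq0\quad\forall y.
\]
\end{enumerate}
\end{lemma}

Part (ii) lets A-type $1$ support the estimate of $b$ at the level $\ell$ while earning $V$. Part (iii) lets it either earn $V$ at $b$ or make the estimate of $b$ fall. Since $\beta^1$ is nonincreasing and $\beta^2$ is nondecreasing, their crossing is described by
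\begin{equation}\label{eq:cross}
\Vlo=\sup\{V:\beta^1(V)>\beta^2(V)\},\qquad
\Vhi=\inf\{V:\beta^1(V)<\beta^2(V)\}.
\end{equation}
By Lemma \ref{lem:dual}(i), $\min_b\val[u_b]\leq\Vlo\leq\Vhi\leq\max_b\val[u_b]$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:regime} and \ref{as:generic},
\[
\Vlo\leq\liminf v(q_0)\leq\limsup v(q_0)\leq\Vhi .
\]
Moreover, $\Vlo=\Vhi$, so that $v(q_0)$ converges to this number, whenever
\begin{equation}\label{eq:notie}
\min\{q_0(b),w_b^1\}\neq\min\{q_0(b'),w_{b'}^2\}\quad\text{for all } b\neq b'.
\end{equation}
\end{theorem}

Adding a constant to $\ub_b$ adds it to $w_b^1$ and $w_b^2$. Hence \eqref{eq:notie} holds for almost every $\ub$ if the initial estimates are distinct. It also holds for almost every $\ub$ under the optimistic initialization $q_0\equiv1$. The crossing can be located by bisection on $V$, and no grid on the state space is needed.

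We now construct the strategy behind the theorem. Fix $V\in[0,1]$ with $\beta^1(V)>\beta^2(V)$, and let $b^*$ attain $\beta^1(V)$ in \eqref{eq:highest}. Choose a level $\ell\notin\bigcup_b\mathcal R_b$ and $\eta\in(0,1]$ such that
\begin{equation}\label{eq:level}
\beta^2(V)<\ell-2\eta<\ell+2\eta<\beta^1(V).
\end{equation}
Call $b$ \emph{dormant} if $q_0(b)<\ell-2\eta$. Every other $b\neq b^*$ has $\beta_b^2(V)<\ell-2\eta$. For such $b$, take $\lambda_b$ and $x_b$ from Lemma \ref{lem:dual}(iii) at the level $\ell-2\eta$. For dormant $b$, let $\lambda_b=0$ and let $x_b$ be arbitrary. Finally, set $\lambda_{b^*}=0$ and
\begin{gather*}
C=1+\max_b\lambda_b,\qquad M=2C/\eta,\qquad\kappa=\sqrt{\alpha/\log T},\\
\Lambda_k=e^{(\ell-q_k(b^*))/\kappa},\qquad\xi_k=\sigma(q_k)(b^*)\,\Lambda_k .
\end{gather*}
The weight $\Lambda_k$ acts as a barrier that keeps the estimate of $b^*$ from falling much below $\ell$. The \emph{exposure} $\xi_k$ measures the risk to this barrier at stage $k$. It is needed because the rival could otherwise lower the estimate of $b^*$ during the learner's rare explorations. Algorithm \ref{alg:A} gives the strategy, which is Markov stationary.

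\begin{algorithm}[t]
\caption{A-type $1$ with target $V$}\label{alg:A}
\begin{algorithmic}
\FOR{$k=0,1,\ldots$}
\STATE compute $g_k$, $\Lambda_k$, and $\xi_k$ from $q_k$
\IF{$g_k=b^*$ or $\xi_k\geq M$}
\STATE \emph{defend}: play an optimal mixed action of the matrix game $u_{b^*}+\Lambda_k\ub_{b^*}$
\ELSE
\STATE play $x_{g_k}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pro:guarantee}
Let $S_k=\lambda_{g_k}\min\{1,(q_k(g_k)-\ell)^+\}\geq0$. Under Assumptions \ref{as:regime} and \ref{as:generic}, Algorithm \ref{alg:A} guarantees
\[
\avg{u_k}\geq V+\avg{S_k}-o(1),
\]
uniformly over the strategies of A-type $2$.
\end{proposition}

\begin{proof}
We have $\alpha/\kappa=\kappa\log T=\sqrt{\alpha\log T}\to0$. We may therefore assume that $\tau\leq\alpha\leq\eta\kappa$, $\kappa\leq1$, and $1/\alpha\leq T$. Also,
\begin{equation}\label{eq:tiny}
T^ce^{-\zeta/\kappa}\to0\quad\text{for all fixed } c,\zeta>0 .
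\end{equation}
Define a potential and an adjusted payoff by
\[
\Psi_k=\kappa\Lambda_k+\sum_b\lambda_bq_k(b),\qquad
G_k=u_k-V-\frac{\Psi_{k+1}-\Psi_k}{\alpha}.
\]
Then $\Psi_k\geq0$, and $\Psi_0\leq1+nC$ because $q_0(b^*)>\ell$. By \eqref{eq:abel},
\begin{equation}\label{eq:reduce}
\avg{u_k}-V\geq\avg{G_k}-\frac{\Psi_0}{\alpha T}=\avg{G_k}-o(1).
\end{equation}

We first bound $G_k$ given the learner's action. If $b_k=b\neq b^*$, then
\[
G_k=u_k-V-\lambda_b\big(\ub_k-q_k(b)\big)\geq-C .
\]
If, in addition, $b$ is not dormant and A-type $1$ plays $x_b$, then Lemma \ref{lem:dual}(iii) gives
\begin{equation}\label{eq:other}
\E[G_k\mid\mathcal F_k,b_k=b]\geq\lambda_b\big(q_k(b)-\ell+2\eta\big).
\end{equation}
If $b_k=b^*$, then the inequality $e^z\leq1+z+z^2$ for $|z|\leq1$ gives
\[
G_k\geq u_k-V+\Lambda_k\big(\ub_k-q_k(b^*)-\alpha/\kappa\big)\geq-1-2\Lambda_k .
\]
If, in addition, A-type $1$ defends, then Lemma \ref{lem:dual}(ii) at the level $\ell+2\eta$ gives
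\begin{equation}\label{eq:own}
\E[G_k\mid\mathcal F_k,b_k=b^*]\geq\Lambda_k\big(\ell-q_k(b^*)+\eta\big)\geq\eta\Lambda_k-\kappa .
\end{equation}
The last step uses $ze^{-z/\kappa}\leq\kappa$ for all real $z$.

Let $\overline G_k=\E[G_k\mid\mathcal F_k]$, and let $p_k=1-\sigma(q_k)(g_k)$ be the probability of a non-greedy action. Averaging over $b_k$, we obtain
\begin{equation}\label{eq:cases}
\overline G_k\geq
\begin{cases}
\eta\xi_k-\kappa-C\geq C-\kappa,&\xi_k\geq M,\\
-\kappa-Cp_k,&\xi_k<M,\ g_k=b^*,\\
(1-p_k)\,\E[G_k\mid\mathcal F_k,b_k=g_k]-Cp_k-2\xi_k,&\xi_k<M,\ g_k\neq b^*.
\end{cases}
\end{equation}
In particular, $\overline G_k\geq-C-2M$ at every stage.

Next, we show that the barrier holds. The last bound gives $\E\Psi_{k+1}\leq\E\Psi_k+\alpha(1+C+2M)$. Hence $\E\Lambda_k\leq C'(k+1)/\kappa$ for a constant $C'$. Fix $\zeta\in(0,\eta]$ and let $K=\lceil T^2\rceil$. By Markov's inequality and \eqref{eq:tiny},
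\[
\Pr\big(q_k(b^*)<\ell-\zeta\text{ for some }k<K\big)\leq C'K^2\kappa^{-1}e^{-\zeta/\kappa}\to0 .
\]
Call stage $k$ \emph{$\zeta$-regular} if $q_k(b^*)\geq\ell-\zeta$ and no dormant action was played before $k$. At such a stage, all dormant estimates are more than $\eta$ below $q_k(b^*)$. A dormant action is then played with probability at most $ne^{-\eta/\tau}$. Since $nKe^{-\eta/\tau}\to0$ and $\gamma^K\to0$, we conclude that
\begin{equation}\label{eq:regular}
\avg{\ind{k\text{ is not $\zeta$-regular}}}=o(1)\quad\text{for each fixed }\zeta\in(0,\eta].
\end{equation}

At an $\eta$-regular stage, $g_k$ is not dormant and $q_k(g_k)\geq\ell-\eta$. Moreover, $S_k\leq C$ always, and $S_k=0$ if $g_k=b^*$. At such a stage, \eqref{eq:other} and \eqref{eq:cases} therefore give
\begin{equation}\label{eq:loss}
\overline G_k\geq S_k-\kappa-2Cp_k-2\xi_k\ind{\xi_k<M,\ g_k\neq b^*}.
\end{equation}

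The last two terms are the losses due to the learner's randomization. A small temperature does not by itself make them small, since the rival could try to keep two estimates within $O(\tau)$ of each other. The next lemma shows that this cannot be done on a positive fraction of the stages, even if the A-types cooperate. Let $\chi_0=1$ and $\chi_k=\ind{b_k\neq b_{k-1}}$ for $k\geq1$.

\begin{lemma}\label{lem:inertia}
Under Assumptions \ref{as:regime} and \ref{as:generic}, $\avg{p_k}\leq\avg{\chi_k}=o(1)$, uniformly over the strategies of both A-types.
\end{lemma}

The rival could also try to keep the exposure just below the threshold $M$. The choice $\ell\notin\bigcup_b\mathcal R_b$ rules this out.

\begin{lemma}\label{lem:exposure}
Under Algorithm \ref{alg:A}, $\avg{\xi_k\ind{\xi_k<M,\ g_k\neq b^*}}=o(1)$, uniformly over the strategies of A-type $2$.
\end{lemma}

At the remaining stages, $\overline G_k-S_k\geq-2C-2M$. Thus \eqref{eq:regular}, \eqref{eq:loss}, and the two lemmas give $\avg{G_k}\geq\avg{S_k}-o(1)$. The claim follows from \eqref{eq:reduce}.
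\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{pro:guarantee} applies to every $V\in[0,\Vlo)$, and $v(q_0)\geq0$. This gives the lower bound. Exchanging the A-types and replacing $(u,V)$ by $(1-u,1-V)$ exchanges the two families of bids and gives the upper bound.

Suppose that $\Vlo<V'<V''<\Vhi$. Then $\beta^1=\beta^2$ on $[V',V'']$, so both equal a constant $\ell$ there by monotonicity. This constant is finite, because each action has a finite bid from at least one A-type. Let $b$ attain $\beta^1(V'')$ and let $b'$ attain $\beta^2(V')$. Then $\val[u_{b'}]\leq V'<V''\leq\val[u_b]$, so $b\neq b'$. The function $\min\{q_0(b),\beta_b^1(\cdot)\}$ is concave and nonincreasing, and it equals $\ell$ on $[V',V'']$. Hence $\ell$ is its supremum, which is $\min\{q_0(b),w_b^1\}$. In the same way, $\ell=\min\{q_0(b'),w_{b'}^2\}$. Thus \eqref{eq:notie} fails.
\end{proof}

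We turn to the learner's payoff. Call the game \emph{contested} if $\Vlo=\Vhi=:V^*$ and $V^*\neq\val[u_b]$ for all $b$. In this case, the limit value differs from the value obtained by fixing any one action of the learner.

\begin{proposition}\label{pro:learner}
Let Assumptions \ref{as:regime} and \ref{as:generic} hold in a contested game. Then $\beta^1(V^*)=\beta^2(V^*)=:\ell^*$ is finite. Suppose that A-type $1$ uses Algorithm \ref{alg:A} with target $V^*-\delta$ and A-type $2$ uses its counterpart with target $V^*+\delta$. Then
\[
\limsup|\avg{\ub_k}-\ell^*|=O(\delta)\quad\text{as }\delta\downarrow0 .
\]
\end{proposition}

\begin{proof}
Let $d=\min_b|V^*-\val[u_b]|>0$ and take $\delta<d/2$. By Lemma \ref{lem:dual}(i), each $\beta_b^j$ is either identically $-\infty$ or Lipschitz on $[V^*-d/2,V^*+d/2]$. We have $\beta^1>\beta^2$ to the left of $V^*$ and $\beta^1<\beta^2$ to its right. So both are finite and Lipschitz on this interval, and they agree at $V^*$. By \eqref{eq:level}, the levels $\ell^1,\ell^2$ of the two strategies lie in $[0,1]$ and equal $\ell^*+O(\delta)$.

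Let $e_k=q_k(g_k)-q_k(b_k)\geq0$. Since $ze^{-z/\tau}\leq\tau$, \eqref{eq:softmax} gives
\begin{equation}\label{eq:gap}
\E e_k\leq n\tau .
\end{equation}
Applying \eqref{eq:abel} to $\sum_bq_k(b)$ gives $|\avg{\ub_k-q_k(b_k)}|\leq n/(\alpha T)$. Hence $\avg{\ub_k}=\avg{q_k(g_k)}+o(1)$. By \eqref{eq:regular}, this is at least $\ell^1-o(1)$.

For the upper bound, let $S_k^1$ and $S_k^2$ be the surplus terms of the two A-types in Proposition \ref{pro:guarantee}. Adding the two guarantees gives $\avg{S_k^1+S_k^2}\leq2\delta+o(1)$. Suppose that $\val[u_b]<V^*$ and that $b$ is not dormant for A-type $1$. Then $b\neq b^*$. Apply Lemma \ref{lem:dual}(iii) with $y$ minimizing $u_b(x_b,\cdot)$. This gives $\val[u_b]-(V^*-\delta)\geq-\lambda_b$, so $\lambda_b\geq d/2$. Symmetrically, the multiplier of A-type $2$ is at least $d/2$ at its non-dormant actions with $\val[u_b]>V^*$. At stages that are regular for both A-types, we therefore have
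\[
S_k^1+S_k^2\geq\tfrac d2\big(q_k(g_k)-\max\{\ell^1,\ell^2\}\big)^+ .
\]
Thus $\avg{q_k(g_k)}\leq\max\{\ell^1,\ell^2\}+4\delta/d+o(1)$.
\end{proof}

\begin{remark}
Assumption \ref{as:generic} cannot simply be dropped. If $\ub$ and $q_0$ are the same constant, the learner plays uniformly forever. For $A^1=B$ and $u=\ind{a^1=b}$, the value is then $1/n$, whereas $\Vlo=1$.
\end{remark}

\begin{remark}\label{rem:tie}
Equal and low initial estimates can make $\Vlo<\Vhi$, and chance can then decide the outcome. Let $q_0\equiv z$ with $d=\min\ub-z>0$, as when the initialization $q_0\equiv0$ of \cite{AYS} is used with positive payoffs. The first action is uniform. After $k$ consecutive plays, it leads by at least $d\min\{\alpha k,1\}/2$. The probability of a switch before stage $T^2$ is thus at most
\[
n\sum_{k\geq1}e^{-d\alpha k/(2\tau)}+nT^2e^{-d/(2\tau)}\to0 .
\]
Hence $v(q_0)\to\frac1n\sum_b\val[u_b]$ under Assumption \ref{as:regime}. For other states with $\Vlo<\Vhi$, we prove only the bounds in Theorem \ref{thm:main}.
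\end{remark}

\section{SOLVING THE GAME FOR LONGER HORIZONS}\label{sec:patient}

An A-type that must randomize to support an estimate will eventually have a long run of bad luck. This matters once the horizon is exponential in $1/\alpha$. We quantify the effect for the \emph{greedy learner}, which plays $b_k=g_k$.

This learner is the zero-temperature limit of \eqref{eq:softmax} in the following sense. Along any history, $q_k(b)$ is a polynomial in $\alpha$ with constant term $q_0(b)$. If the initial estimates are distinct, ties can therefore occur for only countably many $\alpha$. For every other $\alpha$, the finitely many states reachable by any given stage have a unique greedy action. So, for every $\gamma$, the softmax value tends to the greedy value as $\tau\to0$.

Define
\begin{equation}\label{eq:theta}
\theta_b^1(s)=\sup\Big\{\theta\geq0:\ \min_x\max_y\ \E_{a\sim(x,y)}\,e^{\theta(s-\ub(a,b))}\leq1\Big\},
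\end{equation}
and define $\theta_b^2(s)$ with the roles of $x$ and $y$ exchanged. Let $r_b^1=\max_{a^1}\min_{a^2}\ub(a,b)$ and $r_b^2=\max_{a^2}\min_{a^1}\ub(a,b)$.

By convexity in $\theta$ for each $x$, the set in \eqref{eq:theta} is a closed interval containing $0$. The function $\theta_b^j$ is nonincreasing. It is positive for $s<w_b^j$, as differentiation at $\theta=0$ shows. It is infinite for $s\leq r_b^j$. For $s>r_b^j$, it is at most $\log|A^j|/(s-r_b^j)$, since some pure action has probability at least $1/|A^j|$.

\begin{definition}[Eroded Bids]
For $h\in(0,\infty]$ and finite $\beta_b^j(V)$, let
\[
\beta_{b,h}^j(V)=\inf\Big\{\ell\leq\beta_b^j(V):\int_\ell^{\beta_b^j(V)}\theta_b^j(s)\,ds<h\Big\}.
\]
If $h=0$ or $\beta_b^j(V)=-\infty$, let $\beta_{b,h}^j(V)=\beta_b^j(V)$. Define $\beta_h^j$, $\Vlo_h$, and $\Vhi_h$ from these bids as in \eqref{eq:highest} and \eqref{eq:cross}.
\end{definition}

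An eroded bid is a nondecreasing function of the original bid, so monotonicity in $V$ is preserved. At infinite patience,
\begin{equation}\label{eq:infty}
\beta_{b,\infty}^j(V)=\min\{\beta_b^j(V),r_b^j\}.
\end{equation}
That is, a bid counts only up to the level that the bidder can deliver with certainty.

\begin{theorem}\label{thm:patient}
Consider the greedy learner in any game and at any state $q_0$. If $\alpha\to0$, $\alpha T\to\infty$, and $\alpha\log T\to h\in[0,\infty]$, then
\[
\Vlo_h\leq\liminf v(q_0)\leq\limsup v(q_0)\leq\Vhi_h .
\]
If the initial estimates are distinct or $q_0\equiv1$, then for each $h$ we have $\Vlo_h=\Vhi_h$ for almost every $\ub$.
\end{theorem}

The case $h=\infty$ covers the order of limits in which $\gamma\to1$ first.

\begin{proof}
For the bounds, by symmetry it suffices to show that A-type $1$ guarantees $V-o(1)$ whenever $V\in[0,1]$ and $\beta_h^2(V)<\ell<\beta_h^1(V)$ for some $\ell$. Let $b^*$ attain $\beta_h^1(V)$, and let $\omega$ be the first stage with $q_k(b^*)<\ell$. Before $\omega$, only actions with estimates at least $\ell$ are played. We can therefore ignore actions with $q_0(b)<\ell$. All other estimates stay at least $\ell-\alpha$ up to stage $\omega$.

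For each remaining $b$, we specify the mixed action used when $g_k=b$ and $s=q_k(b)\geq\ell$. We also find a function $\psi_b$ with $\sup_{[\ell-\alpha,1]}|\psi_b|=o(T)$ such that
\begin{equation}\label{eq:sub}
\E\big[u_k-V-\psi_b(s_+)+\psi_b(s)\big]\geq-O(\alpha),\qquad s_+=s+\alpha(\ub_k-s).
\end{equation}
Here and in the next three paragraphs, one-stage expectations are conditional on $\mathcal F_k$, and the inequalities hold for every action of A-type $2$. The auxiliary objects $\beta,\eta,\vartheta,F$ are chosen separately for each action.

\emph{Supporting $b^*$.} Let $\beta=\beta_{b^*}^1(V)$, so that $\ell<\beta\leq w_{b^*}^1$. Suppose first that $h<\infty$. Then $\int_\ell^\beta\theta_{b^*}^1>h$. Since $\theta_{b^*}^1$ is monotone and positive below $\beta$, we can choose a small $\eta>0$ and a continuous positive function $\vartheta$ on $\mathbb R$ with
\[
\vartheta(s)\leq\theta_{b^*}^1(s+\eta)\ \text{ on }[\ell,\beta-2\eta],\qquad\int_\ell^{\beta-2\eta}\vartheta>h .
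\]
For $s<\beta-2\eta$, play a mixed action with $\E e^{\vartheta(s)(s+\eta-\ub_k)}\leq1$. Jensen's inequality gives $\E\ub_k\geq s+\eta$. Let $F(s)=\exp(\alpha^{-1}\int_s^{\beta-2\eta}\vartheta)$. Uniform continuity gives
\begin{equation}\label{eq:ratio}
F(s_+)/F(s)=\exp\big(\vartheta(s)(s-\ub_k)+o(1)\big).
\end{equation}
For small $\alpha$, it follows that $\E F(s_+)\leq F(s)$ when $\ell\leq s<\beta-2\eta$. When $s\geq\beta-2\eta$, $F(s_+)$ is at most a constant $C''$, whatever is played. Optional stopping then gives $\Pr(\omega\leq k)\leq(F(q_0(b^*))+C''k)/F(\ell)$. Since $q_0(b^*)>\ell$ and $T/F(\ell)\to0$, we obtain
\begin{equation}\label{eq:survive}
\avg{\ind{k\geq\omega}}=o(1).
\end{equation}
If $h=\infty$, use \eqref{eq:infty} to choose $\eta>0$ with $\ell+3\eta<\min\{\beta,r_{b^*}^1\}$. For $s\leq\ell+\eta$, play a pure action attaining $r_{b^*}^1$. For $\ell+\eta<s<\beta-2\eta$, play a mixed action attaining $w_{b^*}^1$. Again $\E\ub_k\geq s+\eta$. Now $\omega=\infty$ once $\alpha<\eta$, so \eqref{eq:survive} holds.

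\emph{The payoff at $b^*$.} Let $\Lambda(s)=(\beta-s)^+/\eta^2$. For $s\geq\beta-2\eta$, play an optimal action of $u_{b^*}+\Lambda(s)\ub_{b^*}$. Then
\[
\E[u_k-V+\Lambda(s)(\ub_k-s)]\geq0\quad\text{for all }s\geq\ell .
\]
For $s\geq\beta-2\eta$, this follows from Lemma \ref{lem:dual}(ii) at the level $\beta$. For smaller $s$, it follows from $\E\ub_k\geq s+\eta$ and $\eta\Lambda(s)\geq2$. Taylor's formula now gives \eqref{eq:sub} with $\psi_{b^*}(s)=((\beta-s)^+)^2/(2\eta^2\alpha)$. This function is $O(1/\alpha)=o(T)$.

\emph{Wearing down $b\neq b^*$.} Since $q_0(b)\geq\ell$, we have $\beta_{b,h}^2(V)<\ell$. Let $\beta=\beta_b^2(V)$. If $\beta<\ell$, take $\lambda$ and $x$ from Lemma \ref{lem:dual}(iii) at the level $\ell$. Playing $x$ gives \eqref{eq:sub} with $\psi_b(s)=\lambda s/\alpha$. Otherwise $h>0$, and $\int_{\ell'}^\beta\theta_b^2<h$ for some $\ell'<\ell$. We can then choose a small $\eta>0$ and a continuous positive $\vartheta$ with
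\[
\vartheta(s)>\theta_b^2(s-\eta)\ \text{ on }[\ell,\beta+\eta],\qquad h':=\int_\ell^{\beta+\eta}\vartheta<h .
\]
Take $\lambda$ and $x$ from Lemma \ref{lem:dual}(iii) at the level $\beta+\eta$, and play $x$ when $s\geq\beta+\eta$. For smaller $s$, play a mixed action with $\E e^{\vartheta(s)(s-\eta-\ub_k)}\geq1$. One exists by the definition of $\theta_b^2$ and the minimax theorem. Let
\[
F(s)=\max\Big\{1,\ \exp\Big(\alpha^{-1}\int_s^{\beta+\eta}\vartheta\Big)\Big\}.
\]
For $s\geq\beta+\eta$, we have $F(s_+)\geq1=F(s)$. For $\ell\leq s<\beta+\eta$, the computation \eqref{eq:ratio} gives $\E F(s_+)\geq(1+c)F(s)\geq F(s)+c$ for a constant $c>0$ and all small $\alpha$. Since $u_k-V-\lambda(\ub_k-s)\geq-1-\lambda$ always, \eqref{eq:sub} holds with
\[
\psi_b(s)=\lambda s/\alpha-(1+\lambda)F(s)/c .
\]
On $[\ell-\alpha,1]$, this function is $O(1/\alpha+e^{h'/\alpha})=o(T)$.

Now apply \eqref{eq:abel} to $\sum_b\psi_b(q_{\min\{k,\omega\}}(b))$. By \eqref{eq:sub}, $\avg{(u_k-V)\ind{k<\omega}}\geq-o(1)$. Together with \eqref{eq:survive}, this proves the guarantee.

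Finally, suppose that $\Vlo_h<\Vhi_h$. As in the proof of Theorem \ref{thm:main}, there are $b\neq b'$ such that $\min\{q_0(b),\beta_{b,h}^1\}$ and $\min\{q_0(b'),\beta_{b',h}^2\}$ equal the same finite constant on an interval. A monotone function has only countably many values that it takes on an entire interval. Adding a constant to $\ub_b$ shifts the eroded bids of $b$ by that constant and leaves the other bids unchanged. By Fubini's theorem, for almost every $\ub$ the common constant can only be $q_0(b)=q_0(b')$. This is impossible if the initial estimates are distinct. It is also impossible if $q_0\equiv1$ and $\max\ub<1$.
\end{proof}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:ex}

Both examples have $B=\{1,2\}$ and $q_0\equiv1$.

\textbf{Two Sellers and a Q-learning Buyer.} A sale by seller $j$ creates the surplus $s_j$. At each stage, seller $j$ offers the buyer either all of $s_j$ or a smaller amount $f_j$. The buyer visits seller $b$ and receives that seller's offer. Assume that $0<f_1,f_2<s_2<s_1<1$ and that these four numbers are linearly independent over the rationals, so that Assumption \ref{as:generic} holds. Let $u$ be the difference of the sellers' profits. Then $u_1=s_1-\ub_1$ and $u_2=\ub_2-s_2$, where the subscript is the buyer's action and we omit the rescaling of $u$.

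We have $\val[u_1]=s_1-f_1$ and $\val[u_2]=f_2-s_2$. For $0\leq V<s_1-f_1$, the highest bids are
\[
\beta^1(V)=s_1-V,\qquad\beta^2(V)=s_2 .
\]
The game is therefore contested, with $V^*=s_1-s_2$ and $\ell^*=s_2$. These are the payoffs of Bertrand competition. The buyer can guarantee itself only $\max\{f_1,f_2\}$, but under the strategies of Proposition \ref{pro:learner} its payoff tends to $s_2$.

\textbf{A Value That Depends on Patience.} Let $A^1=A^2=\{0,1\}$. At $b=1$, let $u=1$ and $\ub=\ind{a^1=a^2}$. At $b=2$, let $u=\ub=a^2$. A-type $1$ prefers action $1$ but can support it only by guessing the rival's action. A-type $2$ can support action $2$ with certainty, at a cost.

For $0<V<1$, the only finite bids are $\beta_1^1(V)=1/2$ and $\beta_2^2(V)=V$. The second is not eroded, since $r_2^2=1$. For $0<s<1/2$, the coefficient $\theta_1^1(s)$ is the positive root of $e^{\theta s}(1+e^{-\theta})=2$. It is asymptotic to $(\log2)/s$ as $s\downarrow0$. By Theorem \ref{thm:patient}, the limit value $V_h$ against the greedy learner solves
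\[
\int_{V_h}^{1/2}\theta_1^1(s)\,ds=h .
\]
It decreases strictly from $V_0=1/2$ to $V_\infty=0$. Thus the value at polynomial horizons can differ from the value at infinite patience, and the whole transition takes place on horizons $e^{h/\alpha}$.

\section{CONCLUSION}\label{sec:end}

We solved the stochastic game between two competing strategic actors and a nearly greedy Q-learner in the limit of a small step size. Although the state space has one dimension per action of the learner, the solution treats each action separately and compares two highest bids. In a contested game, the same comparison gives the learner's payoff under the constructed strategies. For greedy learners, longer horizons erode the bids by an explicit amount and leave the rule unchanged.

Three cases remain open: \textit{(i)} temperatures that are not small compared with the step size, together with exponential horizons at temperatures that do not vanish first, \textit{(ii)} the tied initial states not covered by Remark \ref{rem:tie}, and \textit{(iii)} several interacting Q-learners, whose estimates fall along different clocks.

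\appendices

\section{Proof of Lemma \ref{lem:dual}}

For fixed $y$, linear programming duality gives
\begin{equation}\label{eq:lp}
\max_x\{\ub_b(x,y):u_b(x,y)\geq V\}=\inf_{t>0}\max_x\big[\ub_b(x,y)+t(u_b(x,y)-V)\big].
\end{equation}
Both sides are $-\infty$ if the constraint is infeasible, and omitting $t=0$ is harmless by continuity. Taking the infimum over $y$ and applying the minimax theorem gives the formula in (i). It expresses $\beta_b^1$ as an infimum of decreasing affine functions of $V$, so $\beta_b^1$ is concave and nonincreasing. The constraint is feasible for all $y$ exactly when $V\leq\val[u_b]$, and the bid then lies in $[0,1]$. For $V\leq0$, the constraint is vacuous and the bid is $w_b^1$. The claims on $\beta_b^2$ are symmetric.

For (ii), the formula with $t=1/\lambda$ gives $\val[u_b+\lambda\ub_b]\geq V+\lambda\ell$ for $\lambda>0$. This extends to $\lambda=0$ by continuity.

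For (iii), choose $x$ with $\max_y\{\ub_b(x,y):u_b(x,y)\leq V\}<\ell$. The counterpart of \eqref{eq:lp} gives $t>0$ such that $\ub_b(x,y)+t(V-u_b(x,y))<\ell$ for all $y$. Take $\lambda=1/t$. \qed

\section{Proof of Lemma \ref{lem:inertia}}

The greedy action is the most likely one, so $\E[\chi_k\mid\mathcal F_k]\geq p_k$. It remains to count switches.

Fix integers $N,K\geq1$. Split the stages $0,\ldots,K-1$ into \emph{runs}, the maximal intervals on which the learner's action is constant. For a run $I=\{s,\ldots,t-1\}$ of the action $b$, let $D_I=q_t(b)-q_s(b)$. Recall that $e_k=q_k(g_k)-q_k(b_k)$. The bound \eqref{eq:gap} uses only \eqref{eq:softmax}, so it holds under all strategies.

The number $m=\max_{b'\neq b}q_s(b')$ does not change during $I$, and $q_s(b)\geq m-e_s$. If $I$ is not the last run, then $b_t\neq b$, so $q_t(b)\leq q_t(b_t)+e_t\leq m+e_t$. Thus $D_I\leq e_s+e_t$. The last run has $D_I\leq1$. Also, $\sum_ID_I=\sum_b(q_K(b)-q_0(b))\geq-n$. Since $|D|=2D^+-D$, we obtain
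\begin{equation}\label{eq:variation}
\sum_I|D_I|\leq4\sum_{k<K}e_k+n+2 .
\end{equation}

Let $\rho_N>0$ be the smallest distance between $\mathcal R_b^N$ and $\mathcal R_{b'}^N$ over $b\neq b'$. It is positive by Assumption \ref{as:generic}. Consider a switch at stage $t$ from a run $I$ of $b$ to a run $I'$ of $b'$. We have $q_t(b)-q_t(b')\leq e_t$ and $q_t(b')-q_t(b)\leq e_{t-1}+\alpha$. If both runs have length at most $N$, we apply \eqref{eq:stretch} to each of them at $k=t$ and get
\[
\rho_N\leq\frac{|D_I|+|D_{I'}|}{\alpha}+e_{t-1}+e_t+(2N+1)\alpha .
\]
Eventually $(2N+1)\alpha\leq\rho_N/2$. The number of such switches is then at most
\[
\frac{4}{\rho_N}\Big(\frac1\alpha\sum_I|D_I|+\sum_{k<K}e_k\Big).
\]
Every other switch borders a run longer than $N$, so there are at most $2K/N$ of those. By \eqref{eq:gap} and \eqref{eq:variation},
\[
\sum_{k<K}\E\chi_k\leq1+\frac{2K}{N}+\frac{20n(\tau K+1)}{\rho_N\alpha}\quad\text{for all }K .
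\]
The second identity in \eqref{eq:abel} now gives
\[
\avg{\chi_k}\leq\frac1T+\frac2N+\frac{20n}{\rho_N}\Big(\frac\tau\alpha+\frac1{\alpha T}\Big)=\frac2N+o(1).
\]
Since $N$ is arbitrary, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:exposure}}

Fix $\epsilon\in(0,1)$ and $N\geq1$. Let $d>0$ be the distance from $\ell$ to the finite set $\bigcup_b\mathcal R_b^N$, and let $\zeta=\min\{\eta,d/2\}$. Call stage $k$ \emph{critical} if it is $\zeta$-regular and
\[
g_k\neq b^*,\qquad\Lambda_k>1,\qquad\epsilon\leq\xi_k<M,\qquad\E[\chi_k\mid\mathcal F_k]<\tfrac12 .
\]
If $g_k\neq b^*$ and $\Lambda_k\leq1$, then $\xi_k\leq p_k$. Hence
\begin{align}
\xi_k\ind{\xi_k<M,\ g_k\neq b^*}\leq{}&\epsilon+p_k+2M\,\E[\chi_k\mid\mathcal F_k]\nonumber\\
&+M\,\ind{k\text{ is not $\zeta$-regular}}+M\,\ind{k\text{ is critical}}.\label{eq:split}
\end{align}

At a critical stage, $k\geq1$, and the action $b=b_{k-1}$ has probability greater than $1/2$. Thus $b=g_k\neq b^*$. By \eqref{eq:softmax},
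\[
\xi_k=\sigma(q_k)(b)\,e^{(m_k-q_k(b))/\tau},\qquad
m_k:=q_k(b^*)+\frac\tau\kappa\big(\ell-q_k(b^*)\big).
\]
It follows that $|q_k(b)-m_k|\leq\tau L$, where $L=\log(2M/\epsilon)$. Moreover, $m_k\in[\ell-\zeta,\ell]$, because $\ell-\zeta\leq q_k(b^*)<\ell$ and $\tau\leq\kappa$.

Suppose that $k<k'\leq k+N$ are both critical and that $k-1$ and $k'-1$ lie in the same run. Then only $b$ is played at stages $k,\ldots,k'-1$. So $m_k=m_{k'}$ and $|q_{k'}(b)-q_k(b)|\leq2\tau L$. By \eqref{eq:stretch}, some $\mu\in\mathcal R_b^N$ satisfies
\[
|\mu-\ell|\leq\frac{2\tau L}{\alpha}+N\alpha+\tau L+\zeta .
\]
The right-hand side is eventually smaller than $d$, which is a contradiction.

A run of length $J$ therefore contains the predecessors of at most $1+J/N$ critical stages. Summing over runs gives
\[
\sum_{k<K}\ind{k\text{ is critical}}\leq\frac KN+\sum_{k<K}\chi_k\quad\text{for all }K .
\]
By \eqref{eq:abel}, \eqref{eq:regular}, and Lemma \ref{lem:inertia}, the discounted average of \eqref{eq:split} is at most $\epsilon+M/N+o(1)$. The strategy and the constant $M$ do not depend on $\epsilon$ or $N$, so the lemma follows. \qed

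\end{document}
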